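\documentclass[11pt]{article}

\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs}
\usepackage[round]{natbib}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\FF}{\mathscr{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\ov}[1]{\overline{#1}}

\title{Certifying coverage regret to fixed accuracy with polynomially many
queries of square-root annotation depth}
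\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The coverage regret of a budgeted document selection compares it with every
feasible selection, and the direct way to certify it is to label sampled
queries against the whole corpus. What can be certified when at most $m$ of
the $K$ fragments may be labeled on any one query? Let $b$ be the largest size
of a feasible selection and $C$ an absolute constant. For arbitrary costs,
every query distribution and every $m\ge8b+C\eps^{-2}$, we show that
$K^{C(\eps^{-2}+\eps^{-8}bK/m^2)}\log(1/\alpha)$ queries suffice, with
probability $1-\alpha$, to find a selection of regret at most $\eps$ and to
bound the regret of a given selection from above with excess at most $\eps$.
Labels are chosen adaptively and computation is unrestricted. At fixed
accuracy, a depth of order $\sqrt{bK}$ therefore requires only polynomially
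many queries, and the loss of the greedy factor $1-1/e$ is avoided. The proof
constructs observable pointwise envelopes for coverage under arbitrary
dependence between fragments. For unit costs and $K\ge8b$ we give three lower
bounds. Every procedure needs $(K/m)^s$ queries when $s\le b$ and
$\eps<s^{-s}/6$. Certification without a pilot needs a number of queries
exponential in $\min\{\sqrt b,K/m\}$. Even with a pilot, it needs a number
exponential in $\min\{\sqrt b,b/m\}$.
\end{abstract}

\noindent\textbf{MSC2020 subject classifications:} Primary 62G15, 60E15;
secondary 62L05, 68P20, 90C27.

%% =====================================================================
\section{Introduction}\label{sec:intro}
%% =====================================================================

Suppose that a knowledge base is assembled from $K$ documentary fragments under
a budget, and that a query is served by the most relevant retained fragment.
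The coverage regret of the selection is its expected shortfall from the best
feasible one. \citet{Serdyukova26} gives distribution-free confidence bounds
for this regret, using a pilot to design an independent stratified audit. That
audit observes every relevance value needed by any retained competitor, and the
rule offered for discarding competitors uses a fully labeled pilot. Either way,
some queries are labeled against the entire corpus. This is impossible when
relevance can be judged only by the person who asked the query, and that person
will read a limited number of fragments. We call this limit the \emph{annotation
depth}, and we ask whether accurate certification survives when the depth is a
vanishing fraction of $K$, in the pilot as well as in the audit.

Under unit costs, a depth equal to the size $b$ of a selection is enough to run
the greedy algorithm, which attains a fraction $1-1/e$ of the optimum
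\citep{NemhauserWolseyFisher78}. That guarantee leaves the regret undetermined
by a constant, even when the selection is optimal. For general submodular
objectives the fraction cannot be improved with polynomially many evaluations
\citep{NemhauserWolsey78}. For coverage objectives, improving it is NP-hard
\citep{Feige98}, but this says nothing about how many queries must be labeled.
The statistical difficulty is that there are about $K^b$ competitors, and a
shallowly labeled query reveals the coverage of very few of them.

Learning from a few attributes per example goes back to
\citet{BenDavidDichterman98}. Committee selection from short ballots is studied
by \citet{HalpernEtAl23} for proportional representation, and by
\citet{LindeboomEtAl25} for maximum coverage with the greedy ratio as target.
\citet{NeohEtAl26} count the binary evaluations needed to learn a high-coverage
committee, and \citet{FeigeTennenholtz17} consider value queries of fixed size.
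Two general methods reach arbitrary accuracy at depth $m$. Approximate
inclusion--exclusion \citep{LinialNisan90,NisanSzegedy94} uses $K^{O(\sqrt b)}$
queries. Lossy population recovery \citep{MoitraSaks13,PolyanskiySureshWu17}
uses a number exponential in $K/m$. Neither is polynomial when $b$ and $K/m$
grow as powers of $K$, and we know of no earlier polynomial bound in that range.

Several of our tools are adapted from other subjects. Conditioning on randomly
chosen coordinates to weaken dependence is the pinning method of
\citet{Montanari08} and \citet{RaghavendraTan12}. Pruning an
inclusion--exclusion expansion is the idea behind improved Bonferroni
inequalities \citep{Dohmen03}, and pointwise sandwiching is used by
\citet{Bazzi09} under the uniform distribution. We also use partial enumeration
\citep{KhullerMossNaor99}, the smoothed Good--Toulmin weights of
\citet{OrlitskySureshWu16}, and multiplicative updates of a working distribution
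\citep{HardtRothblum10}. The new step is a stopped form of pinning that controls
the remainder of a pruned expansion, for all relevant competitors and under
arbitrary dependence.

We proceed as follows. First, we reduce the comparison to competitors with
bounded mean overlap (Lemma~\ref{lem:anchor}). Second, we stratify queries by a
small set of labels, so that within a stratum the relevance of a few fragments
raises the relevance probability of only a short list of others
(Lemma~\ref{lem:pin}). Third, labeling from these lists gives pointwise upper
and lower envelopes for coverage that can be estimated with few labeling rules
(Theorem~\ref{th:envelope}). Fourth, a pilot of the same depth makes the
envelopes tight, which gives the main result (Theorem~\ref{th:main}): at fixed
accuracy $\eps$ and depth $m\ge8b+O(\eps^{-2})$, selection and honest
certification need only
\[
 K^{O_\eps(1+bK/m^2)}
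\]
queries, for arbitrary costs and every query distribution. Finally, for unit
costs we prove that the degree of the polynomial must diverge as $\eps\to0$
(Theorem~\ref{th:degree}) and that the pilot is indispensable
(Theorem~\ref{th:nopilot}), whenever $b$ and $K/m$ grow as powers of $K$.
Corollary~\ref{cor:powers} collects these conclusions.

The results concern what a shallow audit can determine. The procedure takes
exponential time, its constants are large, and it does not reduce the total
number of labels. We also do not prove that $\sqrt{bK}$ is the smallest depth at
which polynomially many queries suffice.

%% =====================================================================
\section{Statistical model, annotation depth, and notation}\label{sec:model}
%% =====================================================================

\subsection{Selections and regret}

There are $K\ge2$ fragments, with known costs $c_j>0$. Write
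$c(S)=\sum_{j\in S}c_j$ and
\[
 \HH_B=\{S\subseteq\{1,\ldots,K\}:c(S)\le B\},\qquad
 b=\max_{S\in\HH_B}|S|,
\]
and suppose that $b\ge1$. A random query $Q$ has relevance values
$r_j(Q)\in[0,1]$, whose joint law is arbitrary and unknown. With the maximum
over the empty set equal to zero, put
\[
 F(S)=\EE\max_{j\in S}r_j(Q),\qquad V=\max_{S\in\HH_B}F(S),\qquad
 R_B(S)=V-F(S).
\]
The function $F$ is monotone and submodular.

\begin{assumption}[Annotation depth $m$]\label{ass:depth}
Independent copies of $Q$ are processed one at a time and are not revisited. On
each copy the procedure requests at most $m$ values $r_j(Q)$, receives them
without error, and observes nothing else. Each request may depend on all earlier
answers and on independent randomness.
\end{assumption}

\subsection{Binary relevance and observable functions}

For each query draw an independent uniform threshold $\vartheta\in[0,1]$ and set
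$Z_j=\ind\{r_j(Q)>\vartheta\}$. One label determines one coordinate of $Z$. Let
$\nu$ be the law of $Z$. For $z\in\{0,1\}^K$ and any law $\mu$ on this cube,
define
\[
 M_S(z)=\prod_{j\in S}(1-z_j),\qquad F_\mu(S)=1-\EE_\mu M_S.
\]
Then $F=F_\nu$, so we work with $Z$ from now on. A \emph{tuple}
$I=(j_1,\ldots,j_r)$ has distinct entries and length $|I|=r$. We write
$z_I=\prod_{i\le r}z_{j_i}$, with $z_\varnothing=1$. There are at most $(K+1)^t$
tuples of length at most $t$.

\begin{definition}[Probes and observable functions]\label{def:probe}
A \emph{probe} is a randomized, possibly adaptive rule that requests at most $m$
coordinates of $Z$. A function $f$ on $\{0,1\}^K$ is \emph{observable with range
$\Gamma$} from probes $1,\ldots,J$ if there are statistics $\xi_1,\ldots,\xi_J$,
with $\xi_i$ computed from the random choices and answers of probe $i$, such that
\[
 |\xi_i|\le\Gamma,\qquad
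 f(z)=\sum_{i=1}^J\EE[\xi_i\mid Z=z]\quad\text{for every }z.
\]
\end{definition}

In Sections~\ref{sec:anchor}--\ref{sec:regret} we fix $0<\eta\le1/2$, put
\begin{equation}\label{eq:par1}
 g=\lceil1/\eta\rceil,\qquad L=\eta^{-2},\qquad t=\lceil40L\rceil,\qquad
 J=(K+1)^{g+t},
\end{equation}
and assume that $m\ge8(b+t)$. The remaining parameters are
\begin{equation}\label{eq:par2}
 q=\left\lfloor\frac m{4t}\right\rfloor,\quad
 \ell=\left\lceil\frac{8bK}q\log\frac{(K+1)^t}\eta\right\rceil,\quad
 \delta=\min\left\{1,\frac m{8t\ell}\right\},\quad
 \Gamma=3e^{12L/\delta}.
\end{equation}

\begin{table}[t]
\centering\small
\caption{Symbols used in the construction.}\label{tab:notation}
\begin{tabular}{@{}ll@{}}\hline
Symbol & Meaning\\ \hline
$K,b,m$ & corpus size, largest selection size, annotation depth\\
$\nu,\mu$ & true and working laws of the binary relevance vector\\
$M_S$ & indicator that no fragment of $S$ is relevant\\
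$A,\TT(\mu)$ & an anchor and the family of anchored competitors\\
$U_s,N(I)$ & stratifying fragments and the neighborhood of a tuple\\
$t,q,\ell$ & expansion order, block length, bound on neighborhood size\\
$J,\Gamma$ & number of probes and range of their statistics\\
\hline\end{tabular}
\end{table}

%% =====================================================================
\section{Anchored competitors with bounded mean overlap}\label{sec:anchor}
%% =====================================================================

A small part of the budget can be spent on the most popular fragments. On the
queries that these fragments miss, any feasible completion then has few relevant
fragments in expectation.

\begin{lemma}[Anchors]\label{lem:anchor}
For every law $\mu$ on $\{0,1\}^K$ there is a family of at most $(K+1)^g$
feasible sets, called anchors, with the following properties. If $A$ is an
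anchor and $A\subseteq T\in\HH_B$, then
\begin{equation}\label{eq:mean}
 \sum_{j\in T\setminus A}\EE_\mu[Z_jM_A]\le1/\eta.
\end{equation}
Moreover, whatever the true law, the family $\TT(\mu)$ of feasible sets
containing an anchor satisfies
\begin{equation}\label{eq:anchor-loss}
 \max_{T\in\TT(\mu)}F(T)\ge V-2\eta.
\end{equation}
\end{lemma}
\begin{proof}
We build one anchor from each feasible $G$ with $|G|\le g$. Put $B'=B-c(G)$ and
start from $A=G$. If $B'=0$, stop; then \eqref{eq:mean} is an empty sum.
Otherwise, as long as some $j\notin A$ has $\EE_\mu[Z_jM_A]>c_j/(\eta B')$, add
it to $A$. The left side is the resulting increase of $F_\mu(A)$, and these
increases total at most $1$. Hence $c(A\setminus G)\le\eta B'$, and $A$ is
feasible. A feasible $T\supseteq A$ has $c(T\setminus A)\le B'$, so the stopping
condition gives \eqref{eq:mean}.

Let $S^\star$ attain $V$. If $|S^\star|\le g$, an anchor contains $S^\star$ and
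\eqref{eq:anchor-loss} follows. Otherwise order $S^\star$ greedily for $F$, and
let $d_j$ be the increment contributed by $j$. The increments are nonincreasing
and sum to $V\le1$. Let $G$ consist of the first $g$ elements and put
$E=S^\star\setminus G$, so that $d_j\le\eta$ on $E$.

List $E$ in increasing order of $d_j/c_j$, and let $D$ be the shortest initial
segment with $c(D)\ge\eta c(E)$. Without its last element, $D$ has cost below
$\eta c(E)$ and contains the smallest ratios, so its increments total at most
$\eta$. Thus $\sum_{j\in D}d_j\le2\eta$. If $A$ is the anchor built from $G$,
then $T=A\cup(E\setminus D)$ costs at most $c(G)+\eta B'+(1-\eta)B'=B$. By
monotonicity and submodularity,
\[
 F(T)\ge F(S^\star\setminus D)\ge\sum_{j\in S^\star\setminus D}d_j\ge V-2\eta.
 \qedhere
\]
\end{proof}

\begin{remark}[Why a bounded mean is not enough]
Condition \eqref{eq:mean} allows all of $T\setminus A$ to be relevant together
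on an event of probability $1/b$. For fixed $t$, such an event can contribute
order $b^{t-1}$ to the $t$th term of inclusion--exclusion. The ordinary
Bonferroni bounds are then uninformative, although the event itself is
negligible.
\end{remark}

%% =====================================================================
\section{A stratification that localizes positive dependence}\label{sec:pin}
%% =====================================================================

Fix a law $\mu$ and an anchor $A$. Given a sequence of fragments
$u_1,\ldots,u_{tq}$, possibly with repetitions, put
\[
 U_s=A\cup\{u_1,\ldots,u_s\},\qquad \FF_s=\sigma(Z_j:j\in U_s),
 \qquad0\le s\le tq.
\]
For a fragment $k$ and a nonempty tuple $I$, define
\[
 p_s(k)=\EE_\mu[Z_k\mid\FF_s],\qquad
 \pi_s(I)=\EE_\mu[Z_I\mid\FF_s],\qquad
 p_s(k\mid I)=\frac{\EE_\mu[Z_IZ_k\mid\FF_s]}{\pi_s(I)}.
\]
Conditional expectations on $\mu$-null atoms, and the ratio $0/0$, are set to
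zero. These quantities are thus defined at every $z\in\{0,1\}^K$, and they
depend only on its coordinates in $U_s$.

\begin{definition}[Neighborhood of a tuple]\label{def:nbhd}
For $1\le|I|=r\le t$, let
\[
 N_s(I)=\{k:p_s(k\mid I)>4p_s(k)+1/b\}.
\]
Let $\tau(I)$ be the least $s$ with $(r-1)q\le s<rq$ and $|N_s(I)|\le\ell$. If
it exists, $I$ is \emph{resolved} and its neighborhood is
$N(I)=N_{\tau(I)}(I)$. Otherwise $I$ is \emph{unresolved}.
\end{definition}

Resolution and neighborhoods are determined by the labels on $U_{tq}$, which
play the role of an observable stratum.

\begin{lemma}[Stopped pinning]\label{lem:pin}
The sequence $u_1,\ldots,u_{tq}$ can be chosen so that
\begin{equation}\label{eq:pin}
 \sum_{1\le|I|\le t}\mu\{Z_I=1,\ I\text{ is unresolved}\}\le\eta.
\end{equation}
\end{lemma}
\begin{proof}
Draw the $u_s$ independently and uniformly, independently of $Z\sim\mu$. Fix $I$
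of length $r$ and abbreviate $\pi_s=\pi_s(I)$. Condition on $u_1,\ldots,u_s$, on
the labels in $U_s$, and on $u_{s+1}=k$. Write $p=p_s(k)$ and $a=p_s(k\mid I)$.
By Bayes' rule, $\pi_{s+1}$ equals $\pi_sa/p$ with probability $p$ and
$\pi_s(1-a)/(1-p)$ with probability $1-p$. The conditional mean of
$\sqrt{\pi_{s+1}}$ is therefore
\[
 \sqrt{\pi_s}\left(\sqrt{ap}+\sqrt{(1-a)(1-p)}\right)
 \le\sqrt{\pi_s}\left(1-\tfrac12(\sqrt a-\sqrt p)^2\right).
\]
If $k\in N_s(I)$, then $\sqrt p\le\sqrt a/2$ and $a>1/b$, so the last factor is
at most $1-1/(8b)$. Averaging over $k$ gives
\begin{equation}\label{eq:contract}
 \EE\left[\sqrt{\pi_{s+1}}\mid u_1,\ldots,u_s,\ (Z_j)_{j\in U_s}\right]
 \le\sqrt{\pi_s}\,\exp\left\{-\frac{|N_s(I)|}{8bK}\right\}.
\end{equation}

For $(r-1)q\le s\le rq$, let $\Omega_s$ be the event that $|N_{s'}(I)|>\ell$ for
all $(r-1)q\le s'<s$. The event $\Omega_{s+1}$ is contained in $\Omega_s$ and is
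determined at time $s$. Hence \eqref{eq:contract} implies
\[
 \EE[\sqrt{\pi_{s+1}}\,\ind_{\Omega_{s+1}}]
 \le e^{-\ell/(8bK)}\,\EE[\sqrt{\pi_s}\,\ind_{\Omega_s}].
\]
The tuple is unresolved exactly on $\Omega_{rq}$. Iterating $q$ times,
\[
 \PP\{Z_I=1,\ \Omega_{rq}\}=\EE[\pi_{rq}\ind_{\Omega_{rq}}]
 \le\EE[\sqrt{\pi_{rq}}\,\ind_{\Omega_{rq}}]
 \le e^{-q\ell/(8bK)}\le\frac\eta{(K+1)^t}.
\]
Sum over $I$, and fix a sequence for which the sum is at most its average.
\end{proof}

\begin{remark}[The role of stopping]
The usual pinning lemma bounds dependence on average at one random time. Here
each tuple may use its own time within a block. This makes the failure
probability exponentially small, so that a single stratification serves all
tuples.
\end{remark}

%% =====================================================================
\section{Observable pointwise envelopes for coverage}\label{sec:envelope}
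%% =====================================================================

We first describe a deterministic expansion. Let $S$ be a set of fragments with
a linear order $\prec$. Suppose that each nonempty tuple of length at most $t$
is either declared \emph{terminal} or assigned a set $N(I)$, and that all tuples
of length $t$ are terminal. Define \emph{active} tuples recursively. The empty
tuple is active and nonterminal, with $W(\varnothing)=S$ and
$C(\varnothing)=\varnothing$. If $I$ is active and nonterminal and $j\in W(I)$,
then $I'=(I,j)$ is active. If $I'$ is also nonterminal, put
$Y=\{k\in W(I):k\prec j\}$ and
\[
 W(I')=Y\setminus N(I'),\q\quad C(I')=C(I)\cup\big(Y\cap N(I')\big).
\]
Thus neighbors of a tuple are moved into $C$ and are not expanded further.

\begin{lemma}[Pruned inclusion--exclusion]\label{lem:prune}
For every $z\in\{0,1\}^K$,
\begin{equation}\label{eq:prune}
 \Bigg|M_S(z)-\sum_{\substack{I\text{ active}\\ \text{nonterminal}}}
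 (-1)^{|I|}z_IM_{C(I)}(z)\Bigg|
 \le\sum_{\substack{I\text{ active}\\ \text{terminal}}}z_I.
\end{equation}
\end{lemma}
\begin{proof}
For active nonterminal $I$, let $X_I=z_IM_{C(I)}M_{W(I)}$, so that
$X_\varnothing=M_S$. Separating according to the first relevant element gives
$M_W=1-\sum_{j\in W}z_jM_{\{k\in W:\,k\prec j\}}$. Hence
\[
 X_I=z_IM_{C(I)}-\sum_{j\in W(I)}z_{(I,j)}M_{C(I)}M_{\{k\in W(I):\,k\prec j\}}.
\]
The $j$th summand equals $X_{(I,j)}$ if $(I,j)$ is nonterminal, and it lies in
$[0,z_{(I,j)}]$ otherwise. Repeated substitution proves \eqref{eq:prune}.
\end{proof}

The neighborhoods may be too large to label completely. The next lemma replaces
them by a subsample, using the weights of \citet{OrlitskySureshWu16}.

\begin{lemma}[Subsampling a neighborhood]\label{lem:sub}
For each set $C$ there is a function $\varphi_C$ with
$|\varphi_C-M_C|\le e^{-6L}$ everywhere and $\varphi_\varnothing=1$, such that
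the following holds. For every set $N$ with $|N|\le t\ell$, a single randomized
rule labeling at most $m/2$ elements of $N$ provides, for all $C\subseteq N$
with $|C|\le b$, a statistic of absolute value at most $2e^{12L/\delta}$ whose
mean given $Z=z$ is $\varphi_C(z)$.
\end{lemma}
\begin{proof}
Let $Y$ be Poisson with mean $\kappa=12L$. With $0^0=1$, put
\[
 \psi(y)=\left(-\frac{1-\delta}\delta\right)^y\PP\{Y\ge y\},\qquad
 \varphi_C(z)=\EE\,\psi\big(\mathrm{Bin}(x,\delta)\big),\quad
 x=\sum_{j\in C}z_j.
\]
Then $|\psi|\le\EE\delta^{-Y}\le e^{\kappa/\delta}$. If $x=0$, then
$\varphi_C(z)=1$. If $x\ge1$, then
\[
 \varphi_C(z)=(1-\delta)^x\,\EE\sum_{y\le Y}(-1)^y\binom xy
 =(1-\delta)^x\,\EE\left[(-1)^Y\binom{x-1}Y\right]
 =(1-\delta)^xe^{-\kappa}\mathcal L_{x-1}(\kappa),
\]
where $\mathcal L_n(\kappa)=\sum_y\binom ny(-\kappa)^y/y!$ is the Laguerre
polynomial. The bound $|\mathcal L_n(\kappa)|\le e^{\kappa/2}$, valid for all
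$n\ge0$ and $\kappa\ge0$ \citep[(7.21.3)]{Szego75}, gives
$|\varphi_C-M_C|\le e^{-6L}$.

Let $D$ contain each element of $N$ independently with probability $\delta$.
Label $D$ if $|D|\le m/2$, and label nothing otherwise. The statistic
\[
 \frac{\ind\{|D|\le m/2\}}{\PP\{|D|\le m/2\mid D\cap C\}}\;
 \psi\Big(\sum_{j\in D\cap C}z_j\Big)
\]
has mean $\varphi_C(z)$. Since $|C|\le m/8$ and $\EE|D\setminus C|\le m/8$,
Markov's inequality shows that its denominator is at least $1/2$.
\end{proof}

\begin{theorem}[Observable envelopes under arbitrary dependence]
\label{th:envelope}
With the parameters \eqref{eq:par1}--\eqref{eq:par2} and $m\ge8(b+t)$, let $\mu$
be any law on $\{0,1\}^K$. There are $J$ probes and, for every $T\in\TT(\mu)$,
functions $f_T^-,f_T^+$ observable from them with range $\Gamma$, such that
\begin{equation}\label{eq:sandwich}
 f_T^-(z)\le1-M_T(z)\le f_T^+(z)\qquad\text{for every }z\in\{0,1\}^K,
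\end{equation}
and
\begin{equation}\label{eq:gap}
 \EE_\mu(f_T^+-f_T^-)\le7\eta.
\end{equation}
\end{theorem}
\begin{proof}
For each anchor, fix a sequence satisfying Lemma~\ref{lem:pin}. Given
$T\in\TT(\mu)$, choose an anchor $A\subseteq T$ and put $S=T\setminus A$.

\emph{Truncation of the conditional mean.}
Under $\mu$, the process $\Lambda_s=M_A\sum_{k\in S}p_s(k)$ is a nonnegative
martingale, with mean at most $1/\eta$ by \eqref{eq:mean}. Put
\[
 w_s=M_A\,\ind\{\Lambda_0,\ldots,\Lambda_s\le L\},\qquad w=w_{tq}.
\]
Doob's maximal inequality gives
\begin{equation}\label{eq:doob}
 \EE_\mu(M_A-w)\le1/(\eta L)=\eta.
\end{equation}

\emph{The mass of admissible tuples.}
Call a tuple $(j_1,\ldots,j_r)$ from $S$ \emph{admissible} if, for each
$1\le i<r$, the prefix $(j_1,\ldots,j_i)$ is resolved and $j_{i+1}$ lies outside
its neighborhood. This event belongs to $\FF_{(r-1)q}$. For $1\le r\le t$, let
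\[
 a_r=\sum_{|I|=r}\EE_\mu\left[w_{(r-1)q}\,\ind\{I\text{ admissible}\}\,Z_I\right].
\]
Then $a_1=\EE_\mu[w_0\Lambda_0]\le L$.

Suppose that $|I|=r<t$. If $(I,k)$ is admissible, then for exactly one
$s\in[(r-1)q,rq)$ the event $\mathcal E_{I,s}=\{I\text{ admissible},\ \tau(I)=s\}$
occurs, and $k\notin N_s(I)$. The event $\mathcal E_{I,s}$, the set $N_s(I)$ and
the weight $w_s\ge w_{rq}$ are all $\FF_s$-measurable. On $\{w_s=1\}$,
\[
 \sum_{k\in S\setminus N_s(I)}\EE_\mu[Z_IZ_k\mid\FF_s]
 \le\pi_s(I)\sum_{k\in S}\big(4p_s(k)+1/b\big)\le5L\,\pi_s(I).
\]
Conditioning on $\FF_s$ in each term, we obtain
\[
 a_{r+1}\le5L\sum_{|I|=r}\sum_s\EE_\mu[w_s\ind_{\mathcal E_{I,s}}Z_I]\le5L\,a_r.
\]
Consequently
\begin{equation}\label{eq:mass}
 a_r\le(5L)^r,\qquad1\le r\le t.
\end{equation}

\emph{The envelopes.}
At each $z$, declare a tuple terminal if it is unresolved or has length $t$, and
use the neighborhoods of Definition~\ref{def:nbhd} for the others. For an order
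$\prec$ on $S$, define
\[
 \Phi=\sum_{\substack{I\text{ active}\\ \text{nonterminal}}}
 (-1)^{|I|}z_I\varphi_{C(I)},\qquad
 \Psi=\sum_{\substack{I\text{ active}\\ \text{terminal}}}z_I
 +e^{-6L}\sum_{\substack{I\ne\varnothing\text{ active}\\ \text{nonterminal}}}z_I.
\]
Lemmas~\ref{lem:prune} and~\ref{lem:sub} give $|M_S-\Phi|\le\Psi$ everywhere.

A nonempty active tuple is admissible and decreasing for $\prec$. Admissibility
does not depend on the order, and under a uniformly random order a given tuple
of length $r$ is decreasing with probability $1/r!$. By \eqref{eq:pin} and
\eqref{eq:mass}, the average of $\EE_\mu[w\Psi]$ over orders is at most
\[
 \frac{(5L)^t}{t!}+\eta+e^{-6L}\sum_{r\ge1}\frac{(5L)^r}{r!}
 \le e^{-t}+\eta+e^{-L}\le3\eta.
\]
Here we used $t!\ge(t/e)^t$ and $5e/40<1/e$. Fix an order for which
$\EE_\mu[w\Psi]\le3\eta$, and set
\[
 f_T^+=1-w(\Phi-\Psi),\qquad f_T^-=1-w(\Phi+\Psi)-(M_A-w).
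\]
Since $M_T=M_AM_S$ and $0\le w\le M_A$, we have $wM_S\le M_T\le wM_S+M_A-w$,
which proves \eqref{eq:sandwich}. Also $f_T^+-f_T^-=2w\Psi+M_A-w$, so
\eqref{eq:gap} follows from \eqref{eq:doob}.

\emph{Observability.}
Use one probe for each anchor $A$ and each tuple $I$ of length at most $t$,
adding empty probes to reach $J$. The probe first labels $U_{tq}$ and the
entries of $I$, which takes at most $b+tq+t\le m/2$ labels. It then applies
Lemma~\ref{lem:sub} to the union $N$ of the neighborhoods of the resolved
nonempty prefixes of $I$, including $I$ itself. This union has size at most
$t\ell$. The probe does not depend on $T$.

Given $T$ and its order, the first phase determines $w$, $z_I$, whether $I$ is
active or terminal, and the set $C(I)\subseteq N\cap S$ when it is defined. The
contribution of a nonempty $I$ to $f_T^\pm$ is zero, or $\pm wz_I$, or
$wz_I(\pm\varphi_{C(I)}\pm e^{-6L})$. In every case the probe gives an unbiased
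statistic for it of absolute value at most $2e^{12L/\delta}+1\le\Gamma$. The
remaining parts of $f_T^+$ and $f_T^-$ are $1-w$ and $1-M_A$, and the probe with
$I=\varnothing$ observes both.
\end{proof}

\begin{remark}[Learned dependence and validity]
\citet{Serdyukova26} observes that rare queries prevent a sample from certifying
uniform redundancy between fragments. No such certification is needed here. The
working law determines what is labeled, while \eqref{eq:sandwich} holds at every
relevance vector, including those that $\mu$ treats as impossible.
\end{remark}

%% =====================================================================
\section{A shallow pilot and certified regret}\label{sec:regret}
%% =====================================================================

For a fixed working law, run each of its probes on $n_1$ fresh queries. Estimate
an envelope $f$ by the sum $\wh f$ of the sample means of its $J$ statistics.
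This is a sum of $Jn_1$ independent terms in $[-\Gamma/n_1,\Gamma/n_1]$, with
mean $\EE_\nu f$, and there are at most $2^{K+1}$ envelopes. By the inequality of
\citet{Hoeffding63}, for $0<\alpha'<1$ and
\begin{equation}\label{eq:n1}
 n_1=\left\lceil2J\Gamma^2\eta^{-2}\log(2^{K+2}/\alpha')\right\rceil,
\end{equation}
with probability at least $1-\alpha'$ we have
\begin{equation}\label{eq:est}
 |\wh f_T^\pm-\EE_\nu f_T^\pm|\le\eta\qquad\text{for all }T\in\TT(\mu).
\end{equation}

The conditional probabilities in Section~\ref{sec:pin} involve exponentially
many strata, and the pilot does not try to estimate them. It only looks for a
working law that predicts the means of its own envelopes.

\begin{proposition}[Pilot calibration]\label{prop:pilot}
Let $\rho=\lceil2K(J\Gamma/\eta)^2\rceil$, and take $\alpha'=\alpha/(2\rho)$ in
\eqref{eq:n1}, where $0<\alpha\le1/2$. There is a pilot of depth $m$ that uses
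at most $\rho Jn_1$ queries and returns a law $\mu$ such that, with probability
at least $1-\alpha/2$,
\begin{equation}\label{eq:cal}
 |\EE_\nu f_T^\pm-\EE_\mu f_T^\pm|\le3\eta\qquad\text{for all }T\in\TT(\mu).
\end{equation}
\end{proposition}
\begin{proof}
Start from the uniform law, and put $\theta=\eta/(J\Gamma)$. In each round,
construct the probes and envelopes of the current $\mu$, and estimate the
envelopes on fresh queries. Stop if every envelope satisfies
$|\wh f-\EE_\mu f|\le2\eta$. Otherwise choose one that does not, let $\sigma$ be
the sign of $\wh f-\EE_\mu f$, and replace $\mu$ by
\[
 \mu'(z)\propto\mu(z)e^{\theta v(z)},\qquad v=\frac{\sigma f}{J\Gamma}\in[-1,1].
\]
If $\rho$ rounds pass without stopping, return the current law.

With probability at least $1-\alpha/2$, \eqref{eq:est} holds in every round.
Each update then has $\EE_\nu v-\EE_\mu v\ge\theta$, and Hoeffding's lemma gives
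\[
 \KL(\nu\|\mu')-\KL(\nu\|\mu)
 =\log\EE_\mu e^{\theta v}-\theta\EE_\nu v\le-\theta^2/2.
\]
The initial divergence is at most $K\log2<K$, so fewer than $\rho$ updates
occur. The pilot therefore stops, and its stopping rule together with
\eqref{eq:est} gives \eqref{eq:cal}.
\end{proof}

Let $\wh S$ maximize $F_\mu$ over $\TT(\mu)$, for the returned law $\mu$. Let
$S_0$ be any feasible set chosen before the audit; the choice $S_0=\wh S$ is
allowed. The audit estimates the envelopes once more on fresh queries, with
$\alpha'=\alpha/4$. It also labels $S_0$ on
$\lceil\log(8/\alpha)/(2\eta^2)\rceil$ further queries and records their
empirical coverage $\wh F(S_0)$. The certificate is
\begin{equation}\label{eq:cert}
 \ov R=\max_{T\in\TT(\mu)}\wh f_T^+-\wh F(S_0)+4\eta.
\end{equation}

\begin{theorem}[Selection and honest certification at depth $m$]\label{th:main}
There is an absolute constant $C$ with the following property. Let
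$0<\eps\le1$, $0<\alpha\le1/2$ and $m\ge8b+C\eps^{-2}$, and take $\eta=\eps/22$.
The pilot and the audit satisfy Assumption~\ref{ass:depth} and together use at
most
\begin{equation}\label{eq:main}
 K^{C(\eps^{-2}+\eps^{-8}bK/m^2)}\log(1/\alpha)
\end{equation}
queries. For every query distribution, with probability at least $1-\alpha$,
\begin{equation}\label{eq:conclusion}
 R_B(\wh S)\le\eps,\qquad R_B(S_0)\le\ov R\le R_B(S_0)+\eps.
\end{equation}
Moreover, conditionally on any outcome of the pilot, $R_B(S_0)\le\ov R$ with
probability at least $1-\alpha/2$.
\end{theorem}
\begin{proof}
Given the pilot and $S_0$, with probability at least $1-\alpha/2$ the audit
satisfies \eqref{eq:est} and $|\wh F(S_0)-F(S_0)|\le\eta$. On this event,
\eqref{eq:anchor-loss} and \eqref{eq:sandwich} give
\[
 V\le\max_{T\in\TT(\mu)}\EE_\nu f_T^++2\eta
 \le\max_{T\in\TT(\mu)}\wh f_T^++3\eta,
\]
and hence $R_B(S_0)\le\ov R$. This proves the last assertion.

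Suppose that \eqref{eq:cal} holds as well. By \eqref{eq:gap},
$\EE_\nu(f_T^+-f_T^-)\le13\eta$ for every $T\in\TT(\mu)$. Thus
$\wh f_T^+\le F(T)+14\eta$, and $\ov R\le R_B(S_0)+19\eta$. Relations
\eqref{eq:sandwich}, \eqref{eq:gap} and \eqref{eq:cal} also give
$|F(T)-F_\mu(T)|\le10\eta$ on $\TT(\mu)$. With \eqref{eq:anchor-loss}, this
yields $R_B(\wh S)\le22\eta$ and proves \eqref{eq:conclusion}.

It remains to count queries. Their number is at most
$(KJ\Gamma/\eta)^{C_1}\log(1/\alpha)$ for an absolute constant $C_1$. We have
$g,L\le t=O(\eps^{-2})$, so $m\ge8(b+t)$ if $C$ is large enough, and
$\log J\le4t\log K$. Since $q\ge m/(8t)$ and $\log((K+1)^t/\eta)\le3t\log K$,
\[
 \ell\le1+\frac{192\,t^2bK\log K}m,\qquad
 \frac1\delta\le2+\frac{1536\,t^3bK\log K}{m^2}.
\]
Substitution in $\log\Gamma\le\log3+t/\delta$ proves \eqref{eq:main}.
\end{proof}

\begin{remark}[Square-root depth]
Since $b\le\sqrt{bK}$, a depth $m=O(\sqrt{bK}+\eps^{-2})$ makes \eqref{eq:main}
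polynomial in $K$ for each fixed $\eps$. At depth $O(\eps^{-3}\sqrt{bK})$, the
degree of the polynomial is $O(\eps^{-2})$.
\end{remark}

%% =====================================================================
\section{Lower bounds for accuracy, adaptivity, and depth}\label{sec:lower}
%% =====================================================================

In this section all costs equal $1$, the budget $B=b$ is an integer, and $S_0$
is a given set of size $B$. A procedure satisfying Assumption~\ref{ass:depth}
\emph{selects to accuracy $\eps$} if $\PP\{R_B(\wh S)\le\eps\}\ge3/4$ for every
query distribution. It \emph{certifies to accuracy $\eps$} if
$\PP\{R_B(S_0)\le\ov R\le R_B(S_0)+\eps\}\ge3/4$ for every query distribution.
We write $n$ for its maximal number of queries.

Given the earlier answers and the procedure's randomness, the rule applied to
the next query is a decision tree of depth at most $m$. By successive coupling,
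the total variation distance between the transcripts under two laws is at most
the expected sum of the one-query distances. The expectation may be taken under
either law.

\begin{lemma}[Reading a hidden set]\label{lem:hidden}
Let $Z\in\{0,1\}^{K'}$ and a $k$-element set $D\subseteq\{1,\ldots,K'\}$ have a
joint law invariant under permutations of the coordinates. A decision tree of
depth $m$ applied to $Z$ reads at least $d$ elements of $D$ with probability at
most $\binom kd(m/K')^d$.
\end{lemma}
\begin{proof}
We may assume that $m\le K'$ and that the tree reads exactly $m$ distinct
coordinates. Represent $(Z,D)$ as the image of a pair $(Z',D')$ under an
independent uniform permutation. Given $(Z',D')$ and the preimages of the
coordinates already read, the preimage of the next coordinate is uniform among
the others. The preimages therefore form a uniform $m$-element set. Take a union
bound over the $d$-element subsets of $D'$.
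\end{proof}

\begin{theorem}[The degree must depend on the accuracy]\label{th:degree}
Let $K\ge8B$, let $1\le s\le B$ be an integer, and let $\eps<s^{-s}/6$. Under
unit costs, every procedure of depth $m$ that selects or certifies to accuracy
$\eps$ has $n\ge(K/m)^s$.
\end{theorem}
\begin{proof}
Let $\mu$ make the coordinates independent Bernoulli variables with parameter
$p=1/(B+1)$. Every set of size $B$ is optimal under $\mu$. Put
$\lambda=s^{-s}/3$. For a set $S$ of size $B$, let $H$ be a uniform $s$-element
subset of $S$, and define a signed measure on $\{0,1\}^S$ by
\[
 \sigma_S=\lambda\,\EE_H\sum_{E\subseteq H}(-1)^{|E|+1}\delta_E,
\]
where $\delta_E$ is the point mass at the indicator of $E$. Its total mass is
zero. Its mass at $E$ vanishes for $|E|>s$, and otherwise has absolute value at
most $\lambda(s/B)^{|E|}\le B^{-|E|}/3$. The corresponding marginal probability
under $\mu$ is $(1+1/B)^{-B}B^{-|E|}\ge B^{-|E|}/e$. Hence
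$\nu_S=\mu+\sigma_S\otimes\mu_{S^c}$ is a probability law, where $\mu_{S^c}$ is
the marginal of $\mu$ outside $S$.

The sum $\sum_{E\subseteq H\setminus T}(-1)^{|E|}$ equals $\ind\{H\subseteq T\}$.
Therefore
\[
 F_{\nu_S}(T)=F_\mu(T)+\lambda\,\omega(S,T)(1-p)^{|T\setminus S|},\qquad
 \omega(S,T)=\PP_H\{H\subseteq T\}.
\]
Comparison with $S$ shows that a feasible $T$ with $\omega(S,T)\le1/2$ has
regret at least $\lambda/2>\eps$ under $\nu_S$. If $S$ is uniform and
independent of $T$, then $\EE\,\omega(S,T)\le(B/K)^s\le1/8$, so
$\PP\{\omega(S,T)>1/2\}\le1/4$.

Let $\Delta$ be the distance between the transcripts under $\mu$ and $\nu_S$,
averaged over uniform $S$. For selection, the event $\omega(S,\wh S)>1/2$ has
average probability at most $1/4$ under $\mu$ and at least $3/4$ under $\nu_S$.
For certification, the event $\ov R\le\eps$ has probability at least $3/4$ under
$\mu$, and at most $1/4$ under $\nu_S$ for at least three quarters of the sets
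$S$. In both cases $\Delta\ge3/8$.

Now fix a decision tree. If a leaf leaves an element $j\in H$ unread, the terms
$E$ and $E\triangle\{j\}$ cancel on that leaf. The one-query distance, averaged
over $S$, is thus at most $\lambda2^{s-1}$ times the probability that the tree
reads all of $H$, when $E$ is a uniform subset of $H$ and
$Z\sim\delta_E\otimes\mu_{S^c}$. The resulting pair $(Z,H)$ has a
permutation-invariant law, so Lemma~\ref{lem:hidden} bounds this probability by
$(m/K)^s$. Under $\mu$ the successive trees are independent of $S$. It follows
that
\[
 \frac38\le\Delta\le n\lambda2^{s-1}(m/K)^s\le\frac n3(m/K)^s.\qedhere
\]
\end{proof}

Call a procedure \emph{pilot-free} if the labeling rule for each query does not
depend on the labels of other queries. It may still be randomized, and adaptive
within a query. The next proof uses the duality between approximate degree and
indistinguishable marginals, as in \citet{BogdanovEtAl16}.

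\begin{theorem}[The need for a pilot and for depth]\label{th:nopilot}
Let $K\ge2B$, and suppose that under unit costs a procedure of depth $m$
certifies to accuracy $1/2$. Then $n\ge e^d/2$ for every integer
$1\le d\le\sqrt{B/6}$ such that either
\begin{itemize}
\item[(i)] the procedure is pilot-free and $d\le K/(90m)$, or
\item[(ii)] $d\le B/(45m)$.
\end{itemize}
\end{theorem}
\begin{proof}
Put $k=6d^2\le B$. By \citet{NisanSzegedy94}, a real polynomial that
approximates $\ind\{z\ne0\}$ on $\{0,1\}^k$ with uniform error below $1/3$ has
degree at least $\sqrt{k/6}=d$. Linear programming duality gives a signed
measure of $\ell_1$ norm $1$ that annihilates all polynomials of degree below
$d$ and assigns mass at least $1/3$ to $\{z\ne0\}$. Doubling its positive and
negative parts, we obtain laws $\nu_1,\nu_0$ with equal marginals on every set
of fewer than $d$ coordinates, and with
\[
 \nu_1\{z\ne0\}-\nu_0\{z\ne0\}\ge2/3.
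\]

Place $\nu_0$ or $\nu_1$ on a $k$-tuple $D$ of fragments outside $S_0$, and make
all other fragments irrelevant. The two regrets of $S_0$ differ by at least
$2/3$, so the transcripts must be at distance at least $1/2$. A leaf that reads
fewer than $d$ elements of $D$ has the same probability under both laws. The
one-query distance is therefore at most the probability, under $\nu_0$, of
reading at least $d$ elements of $D$.

In case (i), draw $D$ once, uniformly outside $S_0$. The trees do not depend on
$D$, and Lemma~\ref{lem:hidden} with $K'=K-B\ge K/2$ bounds the average
one-query distance by
\[
 \binom kd(2m/K)^d\le(12edm/K)^d\le e^{-d}.
\]
In case (ii), fix a set of $B$ fragments disjoint from $S_0$, and redraw $D$
uniformly within it for every query. This defines two query distributions with
the same regrets as before. Their one-query distance is at most
$\binom kd(m/B)^d\le(6edm/B)^d\le e^{-d}$ for every tree. In both cases
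$ne^{-d}\ge1/2$.
\end{proof}

\begin{corollary}[Polynomial and exponential audit sizes]\label{cor:powers}
Take unit costs, $B=\lfloor K^\beta\rfloor$ and $m=\lfloor K^\gamma\rfloor$,
where $0<\beta<1$ and $(1+\beta)/2<\gamma<1$. There are absolute constants
$c,C>0$ such that, for each sufficiently small fixed $\eps$ and all sufficiently
large $K$, the least number $n^\star$ of queries needed to certify to accuracy
$\eps$ satisfies
\[
 c(1-\gamma)\frac{\log(1/\eps)}{\log\log(1/\eps)}
 \le\frac{\log n^\star}{\log K}\le\frac C{\eps^2}.
\]
The same bounds hold for selection. Every pilot-free procedure that certifies to
accuracy $\eps$ needs at least $\exp(cK^{\min\{\beta/2,\,1-\gamma\}})$ queries.
\end{corollary}
\begin{proof}
Since $BK/m^2\to0$ and $B/m\to0$, Theorem~\ref{th:main} with $\alpha=1/4$ gives
the upper bound. For the lower bound, apply Theorem~\ref{th:degree} with the
largest $s$ satisfying $6s^s<1/\eps$. The last assertion follows from
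Theorem~\ref{th:nopilot}(i).
\end{proof}

\begin{remark}[What remains undetermined]
Two gaps remain. In Corollary~\ref{cor:powers}, the upper and lower bounds on
the degree do not match. Also, for unit costs and $B=\lfloor K^\beta\rfloor$,
Theorem~\ref{th:nopilot}(ii) shows that certification from polynomially many
queries requires a depth of order at least $B/\log K$, whereas
Theorem~\ref{th:main} achieves it at order $\sqrt{BK}$. We do not know whether a
depth close to $B$ is enough.
\end{remark}

\begin{thebibliography}{99}

\bibitem[Bazzi(2009)]{Bazzi09}
Bazzi, L.~M.~J. (2009). Polylogarithmic independence can fool DNF formulas.
\emph{SIAM Journal on Computing}, 38(6), 2220--2272.

\bibitem[Ben-David and Dichterman(1998)]{BenDavidDichterman98}
Ben-David, S. and Dichterman, E. (1998). Learning with restricted focus of
attention. \emph{Journal of Computer and System Sciences}, 56(3), 277--298.

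\bibitem[Bogdanov et~al.(2016)]{BogdanovEtAl16}
Bogdanov, A., Ishai, Y., Viola, E., and Williamson, C. (2016). Bounded
indistinguishability and the complexity of recovering secrets. In
\emph{Advances in Cryptology (CRYPTO 2016)}.

\bibitem[Dohmen(2003)]{Dohmen03}
Dohmen, K. (2003). \emph{Improved Bonferroni Inequalities via Abstract Tubes}.
Lecture Notes in Mathematics 1826, Springer.

\bibitem[Feige(1998)]{Feige98}
Feige, U. (1998). A threshold of $\ln n$ for approximating set cover.
\emph{Journal of the ACM}, 45(4), 634--652.

\bibitem[Feige and Tennenholtz(2017)]{FeigeTennenholtz17}
Feige, U. and Tennenholtz, M. (2017). Optimization with uniform size queries.
\emph{Algorithmica}, 78, 255--273.

\bibitem[Halpern et~al.(2023)]{HalpernEtAl23}
Halpern, D., Kehne, G., Procaccia, A.~D., Tucker-Foltz, J., and W\"uthrich, M.
(2023). Representation with incomplete votes. In \emph{Proceedings of the 37th
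AAAI Conference on Artificial Intelligence}.

\bibitem[Hardt and Rothblum(2010)]{HardtRothblum10}
Hardt, M. and Rothblum, G.~N. (2010). A multiplicative weights mechanism for
privacy-preserving data analysis. In \emph{Proceedings of the 51st IEEE
Symposium on Foundations of Computer Science}.

\bibitem[Hoeffding(1963)]{Hoeffding63}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random
variables. \emph{Journal of the American Statistical Association}, 58(301),
13--30.

\bibitem[Khuller et~al.(1999)]{KhullerMossNaor99}
Khuller, S., Moss, A., and Naor, J. (1999). The budgeted maximum coverage
problem. \emph{Information Processing Letters}, 70(1), 39--45.

\bibitem[Lindeboom et~al.(2025)]{LindeboomEtAl25}
Lindeboom, F., Brehm, M., Grossi, D., and Murukannaiah, P. (2025). Diverse
committees with incomplete or inaccurate approval ballots. arXiv preprint.

\bibitem[Linial and Nisan(1990)]{LinialNisan90}
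Linial, N. and Nisan, N. (1990). Approximate inclusion--exclusion.
\emph{Combinatorica}, 10(4), 349--365.

\bibitem[Moitra and Saks(2013)]{MoitraSaks13}
Moitra, A. and Saks, M. (2013). A polynomial time algorithm for lossy population
recovery. In \emph{Proceedings of the 54th IEEE Symposium on Foundations of
Computer Science}.

\bibitem[Montanari(2008)]{Montanari08}
Montanari, A. (2008). Estimating random variables from random sparse
observations. \emph{European Transactions on Telecommunications}, 19(4),
385--403.

\bibitem[Nemhauser and Wolsey(1978)]{NemhauserWolsey78}
Nemhauser, G.~L. and Wolsey, L.~A. (1978). Best algorithms for approximating the
maximum of a submodular set function. \emph{Mathematics of Operations Research},
3(3), 177--188.

\bibitem[Nemhauser et~al.(1978)]{NemhauserWolseyFisher78}
Nemhauser, G.~L., Wolsey, L.~A., and Fisher, M.~L. (1978). An analysis of
approximations for maximizing submodular set functions---I.
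\emph{Mathematical Programming}, 14, 265--294.

\bibitem[Neoh et~al.(2026)]{NeohEtAl26}
Neoh, T.~Y., Teh, N., Chooi, J.~Q., Goldberg, P.~W., and Tambe, M. (2026).
Efficient ensemble selection from binary and pairwise feedback.
arXiv:2605.09588.

\bibitem[Nisan and Szegedy(1994)]{NisanSzegedy94}
Nisan, N. and Szegedy, M. (1994). On the degree of Boolean functions as real
polynomials. \emph{Computational Complexity}, 4(4), 301--313.

\bibitem[Orlitsky et~al.(2016)]{OrlitskySureshWu16}
Orlitsky, A., Suresh, A.~T., and Wu, Y. (2016). Optimal prediction of the number
of unseen species. \emph{Proceedings of the National Academy of Sciences},
113(47), 13283--13288.

\bibitem[Polyanskiy et~al.(2017)]{PolyanskiySureshWu17}
Polyanskiy, Y., Suresh, A.~T., and Wu, Y. (2017). Sample complexity of
population recovery. In \emph{Proceedings of the 30th Conference on Learning
Theory}.

\bibitem[Raghavendra and Tan(2012)]{RaghavendraTan12}
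Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality
constraints using SDP hierarchies. In \emph{Proceedings of the 23rd ACM--SIAM
Symposium on Discrete Algorithms}.

\bibitem[Serdyukova(2026)]{Serdyukova26}
Serdyukova, N. (2026). Finite-sample certification of coverage regret for
budgeted document selection under adaptive stratified auditing.
arXiv:2610.19207.

\bibitem[Szeg\H{o}(1975)]{Szego75}
Szeg\H{o}, G. (1975). \emph{Orthogonal Polynomials}, 4th edition. American
Mathematical Society.

\end{thebibliography}
\end{document}
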